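# Sharp rates for near-identifiability in representation learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks that produce the same outputs need not share their internal representations. Nelson et al. (2026) proved that they nearly do when the latent supports are convex and the decoders are locally $(1+L)$-bi-Lipschitz. In that case the representations agree up to a rigid motion and an error $c_D\sqrt{2L+L^2}\,\Delta$, where $\Delta$ is the latent diameter. Their constant $c_D$ is at least exponential in the latent dimension $D$. Under the same assumptions, we replace it by $6\sqrt{4+\log(D+1)}$ and show that this growth is optimal. More generally, suppose the supports have width at least $w\ge0$ in every direction. For $D\ge2$ and $L\le1$, the worst-case error is

$$
\Delta\cdot\min\Big\{1,\ \sqrt{L\log D},\ \frac{\Delta}{w}\,L\log D\Big\}
$$

up to universal constants. The upper bound extends to structural identifiability. We also show that the best constant for isometric approximation on arbitrary bounded sets has order $D^{1/4}$, so convexity is necessary for a logarithmic rate.

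## 1 Introduction

Independently trained models often learn representations that are close after a rotation. Identifiability theory asks when this must happen. For the last hidden layer of a classifier or next-token predictor, the output distribution determines the representation up to a linear map, under a diversity condition (Roeder et al., 2021). For earlier layers, Nelson et al. (2026) introduced *near-identifiability*, which tolerates an error $\epsilon$, and bounded $\epsilon$ by the distortion of the decoder.

Their bound deteriorates quickly with dimension. The recursion defining their constant satisfies $\tau_{n+1}\ge3\tau_n$ and $c_D^2\ge\inf\tau_D$ in their notation, which gives $c_D\ge3^{D/2}$. The bound is therefore informative only when $L$ is exponentially small in $D$.

We determine the correct rate. Our first result shows that the error is a small fraction of the diameter as soon as $L\log D$ is small, however thin the supports are. On supports of positive width, the error is linear in $L$. Our second result constructs autoencoders that attain this bound, up to a universal constant, for every combination of dimension, distortion and width. Our third result finds the optimal order of the constant in the isometric approximation theorem used by Nelson et al. It is $D^{1/4}$, so sharpening that theorem could not have given the logarithmic rate.

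## 2 Related work

**Near-identifiability of representations.** We use the definitions and assumptions of Nelson et al. (2026). We also use their reduction to a map between two latent spaces, which they trace to Zimmermann et al. (2021). Buchholz & Schölkopf (2024) obtain average-case recovery for nearly isometric mixing from the rigidity estimate of Friesecke et al. (2002), whose constant depends on the domain. Other recent quantitative results concern logit distances (Nielsen et al., 2026) or Gaussian latents (Klindt et al., 2026), under hypotheses different from ours.

**Isometric approximation.** John (1961) proved bounds linear in the distortion on well-shaped domains. Alestalo et al. (2001) proved a square-root bound for all bounded sets and a linear bound for sets of positive width, both with dimension-dependent constants; see Väisälä (2001) for a survey. The exponents of $L$ in our theorem are thus classical for fixed $D$.

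The closest results in high dimension concern the ball. Kalton (2003) showed that a $(1+L)$-bi-Lipschitz map from the unit ball into $\mathbb R^D$ is within $CL(1+\log D)$ of an isometry, and the coordinatewise spirals of Matoušková (2002) show that this is sharp. Vestfrid (2005) treats additive perturbations. To our knowledge, those estimates are also logarithmic but require the set to contain a ball, and they degrade as the ball shrinks. Our result covers every pair of convex supports and recovers the Kalton–Matoušková rate when $w$ is comparable to $\Delta$. The $\sqrt{L\log D}$ rate and the matching bounds in $w$ appear to be new.

**Procrustes bounds.** Arias-Castro et al. (2020) and Maystre et al. (2025) bound the alignment error of two point clouds by the difference of their Gram matrices. The latter obtain a tight factor $(2D)^{1/4}$ for the root-mean-square error. Our third result converts their estimate into a uniform one.

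## 3 Stability theory

This section states the results and explains the ideas. Appendix A has the precise geometric statements and all proofs. We write $|\cdot|$ for the Euclidean norm and use natural logarithms. The group $\mathcal H_{\rm rigid}$ consists of the maps $x\mapsto Qx+b$ with $Q$ orthogonal.

### 3.1 Statistical near-identifiability

Fix a data distribution $\mathbf P$. Each parameter $\theta$ of a model specifies a loss, an encoder $f_\theta$ with values in $\mathbb R^D$, and a decoder $g_\theta$ with values in $\mathbb R^N$. Let $\mathcal S$ be the set of minimizers of the expected loss. Let $K_\theta$ be the support of $f_\theta(x)$ for $x\sim\mathbf P$.

**Definition 1** (Nelson et al., 2026). The representation is *statistically $\epsilon$-nearly identifiable up to $\mathcal H$* if, for all $\theta,\theta'\in\mathcal S$, some $h\in\mathcal H$ satisfies $|f_\theta-h\circ f_{\theta'}|\le\epsilon$ almost surely.

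**Definition 2.** The *width* of a compact set $K\subset\mathbb R^D$ is
$$w(K)=\min_{|\xi|=1}\ \max_{x,x'\in K}\langle\xi,x-x'\rangle .$$
A model is *$(L,\Delta,w)$-regular* if, for all $\theta,\theta'\in\mathcal S$:

1. $g_\theta\circ f_\theta=g_{\theta'}\circ f_{\theta'}$ almost surely;
2. $K_\theta$ is convex, with diameter at most $\Delta$ and width at least $w$;
3. $g_\theta$ is injective and locally $(1+L)$-bi-Lipschitz on $K_\theta$.

The last condition means that for every $z\in K_\theta$ and all $z'\in K_\theta$ sufficiently close to $z$,
$$(1+L)^{-1}|z-z'|\le|g_\theta(z)-g_\theta(z')|\le(1+L)|z-z'|.$$

**Remark.** With $w=0$, these are the hypotheses of Theorem 1 of Nelson et al., except that we do not need smooth decoders. Fractions with denominator $w=0$ are read as $+\infty$.

Throughout, put
$$
\ell=2L+L^2,\qquad \epsilon_0=6\Delta\sqrt{\ell\,\big(4+\log(D+1)\big)}. \tag{1}
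$$

**Theorem 1.** *The representation of an $(L,\Delta,w)$-regular model is statistically $\epsilon$-nearly identifiable up to $\mathcal H_{\rm rigid}$, with*
$$\epsilon=\min\{2\Delta,\ \epsilon_0,\ 5\epsilon_0^2/w\}.$$

**Intuition.** Two optimal representations are related by a bi-Lipschitz bijection $T$ between convex sets. Convexity lets us shrink a segment on either side of $T$. By shrinking the two sides alternately, we can compare inner products across scales at a cost of $O(\ell\Delta^2)$ per step. Most of the volume of a convex body lies at relative depth about $1/D$ from its boundary. Averaging the tangent maps of $T$ therefore involves only about $\log D$ steps. The rigid motion comes from the orthogonal factor of the mean Jacobian. The proof is in Appendix A.2.1.

**Connection with prior results.** The middle term replaces $c_D$ by $6\sqrt{4+\log(D+1)}$, which is below $20$ at $D=768$. For their ICA results, Nelson et al. also assume that the latent covariance is at least $\lambda I$. A variable confined to an interval of length $w$ has variance at most $w^2/4$, so this assumption allows $w=2\sqrt\lambda$. Theorem 1 then gives
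$$\epsilon\le 90\,(2L+L^2)\,\big(4+\log(D+1)\big)\,\Delta^2/\sqrt\lambda ,$$
which is linear in $L$ as $L\to0$.

### 3.2 Optimality of the rate

**Theorem 2.** *(Informal) For all $D\ge2$, $0<L\le1$ and $0\le w\le\Delta$, there is a smooth $(L,\Delta,w)$-regular autoencoder with two optimal encoders that cannot be aligned with error less than*
$$\frac{\Delta}{3500}\min\Big\{1,\ \sqrt{L\log D},\ \frac\Delta w L\log D\Big\},$$
*even by an affine map.*

For these parameters, $\ell\le3L$ and $4+\log(D+1)\le8\log D$. Theorems 1 and 2 therefore match up to a universal factor.

**Intuition.** Following Matoušková (2002), we rotate each complex coordinate $z$ through the angle $\psi\log|z|$. Sparse and spread-out vectors are then rotated by angles that differ by about $\psi\log D$, which no affine map can reproduce. On a ball, the distortion of this map is about $\psi$. We instead use the conformal map $z^{1+i\psi}$ on a thin region of angular size $\alpha$, where the distortion is only about $\alpha\psi$. The region and its image can both be convex as long as $\psi\log D\lesssim\alpha$. Balancing the two constraints gives $\sqrt{L\log D}$. The proof is in Appendix A.2.2.

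### 3.3 From statistical to structural identifiability

Structural identifiability compares a learned representation with the factors that generated the data. The same geometric estimate applies.

**Corollary 1.** *Let $x=g(u)$, where $u\in\mathbb R^D$ has identity covariance and convex support of diameter at most $\Delta$. Suppose $g$ is injective and locally $(1+L)$-bi-Lipschitz on that support. If an $(L,\Delta,0)$-regular model reconstructs $x$ perfectly, then for each $\theta\in\mathcal S$ there is $h\in\mathcal H_{\rm rigid}$ with*
$$|h(f_\theta(x))-u|\le\min\{\epsilon_0,\ \tfrac52\epsilon_0^2\}\quad\text{almost surely.}$$

This improves the rigid part of Theorem 3 of Nelson et al. in both $D$ and $L$.

### 3.4 The role of convexity

Nelson et al. use convexity to pass from local to global distortion. They then apply a theorem of Alestalo et al. (2001) that holds on arbitrary compact sets. The next result gives the best rate this approach can reach.

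**Theorem 3.** *(Informal) On arbitrary bounded sets, the isometric approximation theorem holds with $c_D=3(2D)^{1/4}$. The order $D^{1/4}$ is optimal, even for bi-Lipschitz maps.*

**Intuition.** A Procrustes bound supplies a good rotation for each distribution on the set. The minimax theorem replaces these by one contraction that works at every point, and its orthogonal factor works almost as well. The proof is in Appendix A.2.3.

In particular, if the decoders are globally $(1+L)$-bi-Lipschitz on the supports, convexity can be dropped at the price of $\epsilon=3(2D)^{1/4}\sqrt\ell\,\Delta$. This bound also holds for regular models, where it is numerically smaller than $\epsilon_0$ for $D$ up to about $900$.

## 4 Discussion

For convex supports, the worst-case identifiability error depends on distortion and dimension only through $L\log D$, up to universal constants. It vanishes relative to the diameter exactly when $L\log D\to0$. The rate changes from square-root to linear once the width exceeds about $\Delta\sqrt{L\log D}$.

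**Limitations & future work.** The numerical constants in Theorems 1 and 2 are far apart. Like Nelson et al., we assume that optimal models have exactly equal outputs, and we constrain decoders only on the latent supports. Our examples are worst cases and do not predict what gradient descent will find. They also have dependent coordinates, so Corollary 1 may be improvable for independent factors.

## References

- P. Alestalo, D. A. Trotsenko and J. Väisälä. Isometric approximation. *Israel J. Math.* 125:61–82, 2001.
- E. Arias-Castro, A. Javanmard and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR*, 2020.
- S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.
- G. Friesecke, R. D. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55:1461–1506, 2002.
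- F. John. Rotation and strain. *Comm. Pure Appl. Math.* 14:391–413, 1961.
- N. J. Kalton. A remark on quasi-isometries. *Proc. Amer. Math. Soc.* 131, 2003.
- N. J. Kalton and N. T. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255, 1979.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- E. Matoušková. Almost isometries of balls. *J. Funct. Anal.* 190, 2002.
- L. Maystre, A. Ortega Gonzalez, C. Park, R. Dolga, T. Berariu, Y. Zhao and K. Ciosek. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.
- W. Nelson, M. Fumero, T. Karaletsos and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.
- B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
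- G. Roeder, L. Metz and D. P. Kingma. On linear identifiability of learned representations. *ICML*, 2021.
- J. Väisälä. A survey of nearisometries. *Report. Univ. Jyväskylä* 83:305–315, 2001. arXiv:math/0201098.
- I. A. Vestfrid. ε-isometries in Euclidean spaces. *Nonlinear Anal.* 63:1191–1198, 2005.
- R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

## A Appendix

### A.1 Theory roadmap

- Appendix A.2.1 proves Theorem 1 and Corollary 1.
- Appendix A.2.2 builds the examples for Theorem 2.
- Appendix A.2.3 proves Theorem 3.

Apart from textbook facts, the only external result we use is Lemma A.7, and only for Theorem 3.

### A.2 Proofs

#### A.2.1 Rigid near-identifiability on convex supports

We start with the reduction of Nelson et al.

**Lemma A.1.** *Let $(f,g)$ and $(f',g')$ be encoder–decoder pairs satisfying conditions 1–3 of Definition 2, with supports $K$ and $K'$. There is a globally $(1+\ell)$-bi-Lipschitz bijection $T:K\to K'$ with $f'=T\circ f$ almost surely.*

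*Proof.* The decoders are continuous and injective on compact sets, so they are homeomorphisms onto their images. Both images equal the support of the common output distribution. Hence $T=g'^{-1}\circ g$ is a homeomorphism from $K$ onto $K'$, and $f'=T\circ f$ almost surely.

For each $z$ and all $z'$ near $z$, we have $|Tz-Tz'|\le(1+L)^2|z-z'|$. Applying this along segments of $K$ shows that $T$ is $(1+L)^2$-Lipschitz. The same argument applies to $T^{-1}$ on $K'$. ∎

**Assumption summary.** In Lemmas A.2–A.4, $K,K'\subset\mathbb R^D$ are compact convex sets with nonempty interior and diameter at most $1$. The bijection $T:K\to K'$ is $M$-bi-Lipschitz with $M\le1.025$. We put $\kappa=M^2-1$.

Define the defect $\delta(x,z)=|Tx-Tz|^2-|x-z|^2$. It satisfies
$$
|\delta(x,z)|\le\kappa\min\{|x-z|^2,\ |Tx-Tz|^2\}\le\kappa. \tag{2}
$$
Polarization gives
$$
\langle Tx-Tx',Tv-Tv'\rangle-\langle x-x',v-v'\rangle
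=\tfrac12\big[\delta(x,v')+\delta(x',v)-\delta(x,v)-\delta(x',v')\big]. \tag{3}
$$
When $x'=v'=z$, we denote this quantity by
$$
B_z(x,v)=\tfrac12\big[\delta(x,z)+\delta(v,z)-\delta(x,v)\big]. \tag{4}
$$

The next lemma is where the convexity of both sets matters. Its modulus $t\log(1/t)$ is familiar from maps of bounded strain (John, 1961). Here the constants are independent of the dimension and of the shape of the domain.

**Lemma A.2.** *For $x,z,v\in K$ and $0<t\le1$,*
$$|\delta(z+t(x-z),v)-\delta(z,v)|\le\omega(t):=\kappa t\,\big(23+8\log(1/t)\big).$$

*Proof.* Translate both sets so that $z=Tz=0$, and put $y=Tv$. For $r,s\in(0,1]$, convexity of $K$ and $K'$ lets us define points of $K$ by
$$u_r=rx,\qquad v_s=T^{-1}(sy).$$
Set $a(r)=\langle Tu_r,y\rangle/r$ and $b(s)=\langle x,v_s\rangle/s$. Then
$$B_0(u_r,v_s)=rs\,\big(a(r)-b(s)\big).$$

By (2), $|\delta(u_r,0)|\le\kappa r^2$ and $|\delta(v_s,0)|\le\kappa s^2$. We also have $|u_r-v_s|\le r+Ms$ and $|Tu_r-Tv_s|\le Mr+s$. Suppose that $q=\max\{r/s,s/r\}\le4$. Then (2) and (4) give
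$$
|a(r)-b(s)|\le\kappa\,\frac{q^2+1+(q+M)^2}{2q}
=\kappa\Big(q+M+\frac{1+M^2}{2q}\Big)\le5.5\,\kappa. \tag{5}
$$

Let $m$ be the least positive odd integer with $m\ge\log_4(1/t)$, so that $m\le2+\log_4(1/t)$. Put $t_j=t^{1-j/m}$. Inequality (5) applies to each adjacent pair in the sequence
$$a(t_0),\ b(t_1),\ a(t_2),\ \dots,\ b(t_m).$$
Therefore $|a(t)-b(1)|\le5.5\kappa m\le\kappa(11+4\log(1/t))$. Since $v_1=v$, identity (4) gives
$$\delta(u_t,v)-\delta(0,v)=\delta(u_t,0)-2t\,\big(a(t)-b(1)\big).$$
The claim follows from $|\delta(u_t,0)|\le\kappa t$. ∎

Let $Z$ be uniformly distributed on $K$. This is an auxiliary variable, unrelated to $\mathbf P$. By Rademacher's theorem, the Jacobian $J_Z$ of $T$ at $Z$ exists almost surely, and its singular values lie in $[1/M,M]$. Define
$$R_Z(x)=Tx-TZ-J_Z(x-Z),\qquad \eta=\kappa\,\big(13+4\log(D+1)\big).$$

**Lemma A.3.** *For all $x,v\in K$,*
$$
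\big|\mathbb E\langle R_Z(x),Tv-TZ\rangle\big|\le\eta,\qquad
\mathbb E|R_Z(x)|^2\le2\eta+2\kappa. \tag{6}
$$

*Proof.* By continuity we may take $x$ in the interior of $K$. In polar coordinates about $x$, we can write $Z=W+\tau(x-W)$. Here $W\in\partial K$, and $\tau$ is independent of $W$ with density $D(1-t)^{D-1}$ on $[0,1]$. In particular, $\mathbb E\tau=1/(D+1)$.

Let $h=\delta(\cdot,v)$, which is Lipschitz, and put $\varphi_W(t)=h(W+t(x-W))-h(W)$. Almost surely,
$$\langle\nabla h(Z),x-Z\rangle=(1-\tau)\varphi_W'(\tau).$$
Since $\varphi_W(0)=0$, integration by parts gives
$$
\mathbb E\big[(1-\tau)\varphi_W'(\tau)\mid W\big]
=\int_0^1D(1-t)^D\varphi_W'(t)\,dt
=D\,\mathbb E\big[\varphi_W(\tau)\mid W\big].
$$
Lemma A.2 gives $|\varphi_W|\le\omega$, and $\omega$ is concave. By Jensen's inequality,
$$
\big|\mathbb E\langle\nabla h(Z),x-Z\rangle\big|\le D\,\omega\Big(\frac1{D+1}\Big)\le\kappa\,\big(23+8\log(D+1)\big). \tag{7}
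$$

Differentiating $h$, we find
$$\tfrac12\langle\nabla h(Z),x-Z\rangle=\langle x-Z,v-Z\rangle-\langle J_Z(x-Z),Tv-TZ\rangle .$$
Consequently,
$$\langle R_Z(x),Tv-TZ\rangle=B_Z(x,v)+\tfrac12\langle\nabla h(Z),x-Z\rangle .$$
The first inequality in (6) follows from (7) and $|B_Z(x,v)|\le3\kappa/2$.

For the second inequality, use the identity
$$|R_Z(x)|^2=2\langle R_Z(x),Tx-TZ\rangle+|J_Z(x-Z)|^2-|Tx-TZ|^2 .$$
Each of the last two squared norms is within $\kappa$ of $|x-Z|^2$. Take expectations and apply the first inequality with $v=x$. ∎

We now pass from the random tangent map to a single rigid motion.

**Lemma A.4.** *Let $\epsilon_1=\sqrt{4\eta+10\kappa}$. There is $U\in\mathcal H_{\rm rigid}$ with*
$$\sup_K|T-U|\le\min\{\epsilon_1,\ 5\epsilon_1^2/w(K)\}.$$

*Proof.* Put $A=\mathbb EJ_Z$ and $\bar R(x)=\mathbb ER_Z(x)$. Then $\bar R(x)=Tx-Ax-b$ for a constant vector $b$. Write $A=QP$, with $Q$ orthogonal and $P=(A^\top A)^{1/2}$. The eigenvalues of $P$ lie in $[0,M]$.

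For any $x_0\in\mathbb R^D$, the rigid motion $Ux=Ax_0+b+Q(x-x_0)$ satisfies
$$
Tx-Ux=\bar R(x)+(A-Q)(x-x_0). \tag{8}
$$
We choose $x_0$ separately for the two bounds.

*The bound $\epsilon_1$.* For $p\in[0,M]$, we have $(1-p)^2=1-p^2+2p(p-1)\le1-p^2+2\kappa$. We also have $|J_Zu|^2\ge(1-\kappa)|u|^2$. Hence, for every $u\in\mathbb R^D$,
$$
|(A-Q)u|^2\le|u|^2-|Au|^2+2\kappa|u|^2\le\mathbb E|(J_Z-A)u|^2+3\kappa|u|^2. \tag{9}
$$

The difference $R_Z(x)-\bar R(x)$ is affine in $x$ with linear part $A-J_Z$, so it extends to all of $\mathbb R^D$. Fix $x_1\in K$ and define
$$\Phi(x)=\big(R_Z(x)-\bar R(x),\ \sqrt{3\kappa}\,(x-x_1)\big).$$
This is an affine map from $\mathbb R^D$ into the Hilbert space $L^2(K;\mathbb R^D)\oplus\mathbb R^D$, where $K$ carries the law of $Z$. Its range is a finite-dimensional affine subspace, so some $x_0$ minimizes $\|\Phi\|$. By Pythagoras, $\|\Phi(x)-\Phi(x_0)\|\le\|\Phi(x)\|$.

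For $u=x-x_0$, the right side of (9) equals $\|\Phi(x)-\Phi(x_0)\|^2$. Thus, for $x\in K$,
$$|(A-Q)(x-x_0)|^2\le\mathbb E|R_Z(x)-\bar R(x)|^2+3\kappa .$$
Combining this with (8) and (6) gives
$$
|Tx-Ux|^2\le2|\bar R(x)|^2+2\,\mathbb E|R_Z(x)-\bar R(x)|^2+6\kappa
=2\,\mathbb E|R_Z(x)|^2+6\kappa\le\epsilon_1^2 .
$$

*The bound $5\epsilon_1^2/w$.* Let $w=w(K)>0$. If $w\le4\epsilon_1$, the first bound suffices. Otherwise, the first bound gives $w(K')\ge w-2\epsilon_1\ge w/2$.

Subtracting two instances of the first expectation in (6), we obtain
$$
|\langle\bar R(x),Tv-Tv'\rangle|\le2\eta\qquad(x,v,v'\in K). \tag{10}
$$
By the definition of width, $|\bar R(x)|\le2\eta/w(K')\le\epsilon_1^2/w$.

Now take $u=x-x'$ and $u'=v-v'$, with all four points in $K$. We have $Au=(Tx-Tx')-(\bar R(x)-\bar R(x'))$, and similarly for $Au'$. Expand their inner product and use (3), (10) and $|\bar R|^2\le2\eta+2\kappa$. This gives
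$$
|\langle(P^2-I)u,u'\rangle|=|\langle Au,Au'\rangle-\langle u,u'\rangle|
\le2\kappa+8\eta+4(2\eta+2\kappa)\le4\epsilon_1^2 .
$$
Maximizing over $u'$ yields $|(P^2-I)u|\le4\epsilon_1^2/w$. Since $|p-1|\le|p^2-1|$ for $p\ge0$, it follows that $|(A-Q)u|\le4\epsilon_1^2/w$. Any choice of $x_0\in K$ in (8) now gives the claim. ∎

**Theorem** (geometric form of Theorem 1). *Let $K,K'\subset\mathbb R^D$ be compact convex sets of diameter at most $\Delta$. Let $T:K\to K'$ be a $(1+\ell)$-bi-Lipschitz bijection, and define $\epsilon_0$ by (1). Then some $U\in\mathcal H_{\rm rigid}$ satisfies*
$$\sup_K|T-U|\le\min\{2\Delta,\ \epsilon_0,\ 5\epsilon_0^2/w(K)\}.$$

*Proof.* Rescale so that $\Delta=1$. A translation that agrees with $T$ at one point has error at most $2$. If $\ell>1/40$, then $\epsilon_0>2$, and since $w(K)\le1$ the minimum equals $2$. So assume $\ell\le1/40$.

Bi-Lipschitz maps preserve Hausdorff dimension, so the affine hulls of $K$ and $K'$ have the same dimension $d$. If $d=D$, apply Lemma A.4 with $M=1+\ell$. Then $\kappa\le2.025\,\ell$, and
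$$\epsilon_1^2=\kappa\,\big(62+16\log(D+1)\big)\le\epsilon_0^2 .$$
If $1\le d<D$, then $w(K)=0$. Identify both hulls isometrically with $\mathbb R^d$, apply the same argument there, and extend the resulting isometry to $\mathbb R^D$. The case $d=0$ is trivial. ∎

*Proof of Theorem 1 and Corollary 1.* For Theorem 1, apply Lemma A.1 and the theorem above to any two minimizers.

For Corollary 1, apply them to the pairs $(g^{-1},g)$ and $(f_\theta,g_\theta)$. Both pairs output $x$ almost surely. The support $K$ of $u$ has width at least $2$, because $u$ has identity covariance. Take $h=U^{-1}$. ∎

#### A.2.2 Autoencoders attaining the rate

Let $D\ge2$, and put
$$n=\lfloor D/2\rfloor,\qquad\rho=D^{-1/2},\qquad k=1+\tfrac12\log D .$$
Then $e^{-k}=\rho/e$ and $1\le k\le2\log D$. We identify $\mathbb R^D$ with $\mathbb C^n\times\mathbb R^{D-2n}$.

Let $\Omega\subset\mathbb C$ be a closed convex set containing the real interval $[e^{-k},1]$. Let $S:\Omega\to\mathbb C$ satisfy $S(t)=t^{1+i\psi}$ on that interval. Define
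$$
\begin{aligned}
K&=\{(z,y)\in\Omega^n\times\mathbb R^{D-2n}:|z|^2+|y|^2\le4\},\\
T(z,y)&=(S(z_1),\dots,S(z_n),y).
\end{aligned} \tag{11}
$$
The set $K$ is compact and convex.

The obstruction in the next lemma is the one found by Matoušková (2002). We quantify it by averaging over signs, a standard device for maps of the type introduced by Kalton & Peck (1979).

**Lemma A.5.** *If $0\le\psi\log D\le1$, every real affine map $U$ of $\mathbb R^D$ satisfies*
$$\sup_K|T-U|\ge\frac{\psi\log D}{28}.$$

*Proof.* Let $\epsilon$ be the supremum and let $A$ be the linear part of $U$. Put $\beta=1-1/e$ and $c=(1-e^{-1-i\psi})/\beta$, so that $|c|\ge1$. For $t\in[\rho,1]$,
$$S(t)-S(t/e)=\beta t\cdot t^{i\psi}c .$$
Let $\mathbf e_j$ be the standard basis vectors of $\mathbb C^n$, and put $q=\frac1n\sum_j(A\mathbf e_j)_j\in\mathbb C$. All test points below have $y=0$ and squared norm at most $3/2$, so they lie in $K$.

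First compare the two points whose $j$th coordinate is $1$ or $1/e$ and whose other coordinates equal $\rho$. This gives $|A\mathbf e_j-c\,\mathbf e_j|\le2\epsilon/\beta$. Averaging the $j$th coordinates over $j$,
$$|q-c|\le2\epsilon/\beta .$$

Next, for $\sigma\in\{\pm1\}^n$, let $x^\sigma$ have $j$th coordinate $\rho$ if $\sigma_j=1$ and $\rho/e$ otherwise. Comparing $x^\sigma$ with $x^{-\sigma}$ gives
$$|A\sigma-\rho^{i\psi}c\,\sigma|\le2\epsilon/(\beta\rho).$$
Apply the map $(z,y)\mapsto\frac1n\sum_j\sigma_jz_j$, which has norm $n^{-1/2}$, and average over $\sigma$. The off-diagonal terms cancel. Since $\rho\sqrt n\ge1/\sqrt3$, we obtain
$$|q-\rho^{i\psi}c|\le2\sqrt3\,\epsilon/\beta .$$

Together, the two estimates give
$$\frac{2(1+\sqrt3)}\beta\,\epsilon\ge|1-\rho^{i\psi}|=2\sin\frac{\psi\log D}4\ge\frac{\psi\log D}\pi .$$
Finally, $2\pi(1+\sqrt3)/\beta<28$. ∎

It remains to make the distortion small while keeping $T(K)$ convex. We write $\mathbb D(a,r)$ for the closed disc with centre $a$ and radius $r$.

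**Lemma A.6.** *Let $0<\alpha\le1/4$ and $0<\psi\le\alpha/k$. One can choose $\Omega$ and $S$ in (11) so that:*

- *$K$ and $K'=T(K)$ are convex, with diameter at most $5$ and width at least $\alpha$;*
- *$T:K\to K'$ is an $e^{3\alpha\psi}$-bi-Lipschitz smooth diffeomorphism.*

*Proof.* Define
$$
\Sigma=\operatorname{conv}\big(\mathbb D(-k,2\alpha)\cup\mathbb D(0,\alpha)\big),\qquad
\Sigma'=(1+i\psi)\Sigma,
$$
and put $\Omega=\exp\Sigma$ and $\Omega'=\exp\Sigma'$. Imaginary parts are at most $2\alpha$ in absolute value on $\Sigma$, and at most $2\alpha+\psi(k+2\alpha)\le1$ on $\Sigma'$. Thus $\exp$ is injective near both sets, and $\Omega$ and $\Omega'$ lie in the open right half-plane. The principal power $S(z)=z^{1+i\psi}$ maps $\Omega$ onto $\Omega'$ and is biholomorphic on a neighbourhood of $\Omega$.

*Convexity in the plane.* Suppose a unit-speed curve $\lambda$ has tangent angle $\vartheta$. Then $\exp\lambda$ has tangent angle $\vartheta+\operatorname{Im}\lambda$, whose derivative is $\vartheta'+\sin\vartheta$.

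The counterclockwise boundary of $\Sigma$ is a $C^1$ curve made of two circular arcs and two segments. The segments have directions $\gamma$ and $\pi-\gamma$, where $\gamma=\arcsin(\alpha/k)$. Multiplication by $1+i\psi$ increases these angles by $\arctan\psi\le\gamma$, so they remain in $[0,\pi]$. Hence $\vartheta'=0$ and $\sin\vartheta\ge0$ on the segments of both $\partial\Sigma$ and $\partial\Sigma'$. All the arcs have radius at most $2\alpha\sqrt{1+\psi^2}\le1$, so $\vartheta'\ge1$ on them.

It follows that $\partial\Omega$ and $\partial\Omega'$ are simple closed regular $C^1$ curves with nondecreasing tangent angle. Such curves bound convex regions.

*Distortion and diameter.* On $\Omega$ we have $|S'(z)|=\sqrt{1+\psi^2}\,e^{-\psi\arg z}$. Therefore
$$\big|\log|S'(z)|\big|\le\psi^2/2+2\alpha\psi\le3\alpha\psi .$$
Since both planar sets are convex, $S$ and $S^{-1}$ are $e^{3\alpha\psi}$-Lipschitz. The same then holds for $T$ and $T^{-1}$. Also $|S(z)|/|z|=e^{-\psi\arg z}\in[e^{-1/8},e^{1/8}]$. Both diameters are therefore at most $4e^{1/8}<5$.

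*Convexity of $K'$.* For $\zeta=re^{i\phi}\in\Omega'$,
$$|S^{-1}(\zeta)|^2=\big(re^{\psi\phi}\big)^{2/(1+\psi^2)} .$$
On the right half-plane, the Hessian of $re^{\psi\phi}$ has eigenvalues $0$ and $(1+\psi^2)e^{\psi\phi}/r$, so this positive function is convex. The exponent $2/(1+\psi^2)$ is at least $1$, so $|S^{-1}|^2$ is convex too. Hence the set
$$K'=\Big\{(\zeta,y)\in\Omega'^n\times\mathbb R^{D-2n}:\sum_j|S^{-1}(\zeta_j)|^2+|y|^2\le4\Big\}$$
is convex.

*Width.* Let $t\in[e^{-k},1]$. Then $\Sigma\supset\mathbb D(\log t,\alpha)$ and $\Sigma'\supset\mathbb D((1+i\psi)\log t,\alpha)$. We have $|S(t)|=t$, and $|\log(1+\zeta)|\le2|\zeta|$ for $|\zeta|\le1/2$. It follows that
$$\Omega\supset\mathbb D(t,\alpha t/2),\qquad\Omega'\supset\mathbb D(S(t),\alpha t/2).$$

Given a unit vector $\xi=(\xi_1,\dots,\xi_n,\xi_*)$, put $t_j=\max\{|\xi_j|,\rho\}$ and $p=(t_1,\dots,t_n,0)$. Then $|Tp|=|p|\le\sqrt{3/2}$. The points $p\pm\alpha\xi/2$ have complex coordinates in $\Omega$ and norm below $1.4$, so they lie in $K$. The points $Tp\pm\alpha\xi/2$ have complex coordinates in $\Omega'$. Their coordinatewise preimages have norm below $1.4\,e^{1/8}<2$, so these points lie in $K'$. Both widths are thus at least $\alpha$. ∎

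**Theorem** (full statement of Theorem 2). *Let $D\ge2$, $0<L\le1$, $\Delta>0$ and $0\le w\le\Delta$. Put*
$$\mu=L\log D,\qquad\mathcal R=\min\{1,\ \sqrt\mu,\ \mu\Delta/w\}.$$
*There is an $(L,\Delta,w)$-regular autoencoder with squared-error loss whose encoders and decoders are smooth diffeomorphisms, and which has two minimizers $\theta,\theta'$ such that*
$$\|f_\theta-U\circ f_{\theta'}\|_{L^\infty(\mathbf P)}\ge\Delta\mathcal R/3500\quad\text{for every affine }U.$$

*Proof.* We first choose $T:K\to K'$. Scaling both sets by a common factor preserves the distortion, so we may normalize $\Delta$ as convenient.

*Case $w\le\Delta/20$.* Take $\Delta=5$, so that $w\le1/4$. Apply Lemma A.6 with
$$\alpha=\max\big\{w,\min\{\tfrac14,\sqrt\mu\}\big\},\qquad\psi=\min\Big\{\frac\alpha k,\frac L{5\alpha}\Big\}.$$
The widths are at least $w$, and $e^{3\alpha\psi}\le e^{3L/5}\le1+L$. We also have $\psi\log D\le2\alpha\le1$. Since $\frac14\min\{1,\sqrt\mu\}\le\alpha\le\max\{w,\sqrt\mu\}$,
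$$\psi\log D\ge\min\Big\{\frac\alpha2,\frac\mu{5\alpha}\Big\}\ge\frac{\mathcal R}{25}.$$
By Lemma A.5, every affine map has error at least $\mathcal R/700=\Delta\mathcal R/3500$.

*Case $w>\Delta/20$.* Take $\Delta=4$. Here we use a smoothed form of Matoušková's example. Let $\Omega=\mathbb C$, $\psi=\min\{L,1/\log D\}$ and $S(z)=ze^{i\psi\chi(|z|)}$. We choose $\chi$ smooth, constant near $0$, equal to $\log r$ for $r\ge e^{-k}$, and with $0\le r\chi'(r)\le1$.

The map $S$ is a smooth diffeomorphism that preserves norms. In orthonormal polar frames, the derivatives of $S$ and $S^{-1}$ are shears of size at most $\psi$. Thus $T$ is a $(1+L)$-bi-Lipschitz map of the ball of radius $2$ onto itself. This ball has width $\Delta\ge w$. Moreover, $\psi\log D=\min\{\mu,1\}\ge\mathcal R/20$. Lemma A.5 gives an error of at least $\mathcal R/560\ge\Delta\mathcal R/3500$.

In both cases, let $\mathbf P$ be uniform on $K$, and let the model consist of the two pairs
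$$(f_\theta,g_\theta)=(T,T^{-1}),\qquad(f_{\theta'},g_{\theta'})=(\mathrm{id},\mathrm{id}).$$
Both have zero loss, and the model is $(L,\Delta,w)$-regular. Since $T-U$ is continuous and $\mathbf P$ has support $K$, its essential supremum equals its supremum. ∎

#### A.2.3 Isometric approximation without convexity

**Lemma A.7** (Maystre et al., 2025, Theorem 1). *For matrices $X,Y\in\mathbb R^{D\times m}$, there is an orthogonal $Q$ with*
$$\|QX-Y\|_F^2\le\sqrt{2D}\,\|X^\top X-Y^\top Y\|_F .$$

**Theorem** (full statement of Theorem 3). *Let $0<\ell\le1$.*

*(a) Let $K\subset\mathbb R^D$ have diameter at most $\Delta$. Suppose $T:K\to\mathbb R^D$ satisfies $\big||Tx-Tx'|-|x-x'|\big|\le\ell\Delta$ for all $x,x'\in K$. Then some $U\in\mathcal H_{\rm rigid}$ satisfies*
$$\sup_K|T-U|\le3(2D)^{1/4}\sqrt\ell\,\Delta .$$
*In particular, this holds for $(1+\ell)$-bi-Lipschitz maps.*

*(b) For $D\ge4$, there are a finite set $K\subset\mathbb R^D$ of positive diameter and a $(1+\ell)$-bi-Lipschitz map $T:K\to\mathbb R^D$ such that every affine $U$ satisfies*
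$$\sup_K|T-U|\ge\tfrac1{10}\min\{1,\ D^{1/4}\sqrt\ell\}\operatorname{diam}K .$$

*Proof.* (a) Translate so that $0\in K$ and $T0=0$. Squared distances change by at most $3\ell\Delta^2$. By polarization,
$$|\langle Tx,Tx'\rangle-\langle x,x'\rangle|\le\tfrac92\ell\Delta^2 .$$
Put
$$\Gamma=\tfrac92\sqrt{2D}\,\ell\Delta^2,\qquad\Psi(A,x)=|x|^2+|Tx|^2-2\langle Ax,Tx\rangle .$$

Take points $x_1,\dots,x_m\in K$ and probability weights $p_j$. Apply Lemma A.7 to the matrices with columns $\sqrt{p_j}\,x_j$ and $\sqrt{p_j}\,Tx_j$. This gives an orthogonal matrix $Q_p$ with $\sum_jp_j\Psi(Q_p,x_j)\le\Gamma$.

The function $\Psi$ is affine in $A$, and the matrices of operator norm at most $1$ form a compact convex set. By the minimax theorem, one such matrix satisfies $\Psi(A,x_j)\le\Gamma$ for every $j$. By the finite intersection property, one such matrix satisfies $\Psi(A,x)\le\Gamma$ for every $x\in K$.

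Write $A=QP$ in polar form. Since $(1-p)^2\le1-p^2$ on $[0,1]$, we have $|(A-Q)x|^2\le|x|^2-|Ax|^2$. Therefore
$$
|Tx-Qx|^2\le2|Tx-Ax|^2+2\big(|x|^2-|Ax|^2\big)=2\Psi(A,x)\le9\sqrt{2D}\,\ell\Delta^2 .
$$

(b) Let $n$ be the largest power of two with $3n+1\le D$, so that $n\ge D/6$. Let $(\mathbf e_j)$ be the standard basis of $\mathbb R^n$ and $(\mathbf h_j)$ a normalized Hadamard basis. Then $|\langle\mathbf e_i,\mathbf h_j\rangle|=n^{-1/2}$. Set
$$u_0=v_0=0,\qquad u_j=v_j=\mathbf e_j,\qquad u_{n+j}=-v_{n+j}=\mathbf h_j\qquad(1\le j\le n).$$
Let $\mathbf p_0,\dots,\mathbf p_{2n}$ be an orthonormal basis of $\mathbb R^{2n+1}$, and put $a=\min\{1,n^{1/4}\sqrt\ell\}$. Inside $\mathbb R^{2n+1}\times\mathbb R^n\subset\mathbb R^D$, define
$$K=\{(\pm\mathbf p_j,au_j):0\le j\le2n\},\qquad T(\pm\mathbf p_j,au_j)=(\pm\mathbf p_j,av_j).$$

Squared distances between distinct points lie in $[2,6]$, both in $K$ and in $T(K)$. The map $T$ changes them by at most $4a^2n^{-1/2}\le4\ell$. So $T$ is bi-Lipschitz with constant $\sqrt{1+2\ell}\le1+\ell$.

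Suppose an affine map $U$ has uniform error $\epsilon$ on $K$. Averaging over the two signs shows that $|U(0,au_j)-(0,av_j)|\le\epsilon$. Let $A_0$ be the compression of the linear part of $U$ to the factor $\mathbb R^n$. Subtracting the case $j=0$ gives $|A_0u_j-v_j|\le2\epsilon/a$. Computing the trace of $A_0$ in each of the two bases, we find
$$1-\frac{2\epsilon}a\le\frac{\operatorname{tr}A_0}n\le-1+\frac{2\epsilon}a .$$
Thus $\epsilon\ge a/2$. The claim follows from $n\ge D/6$ and $\operatorname{diam}K\le\sqrt6$. ∎
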